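# Data piling and the number of classes: sharp thresholds and error rates under a spiked covariance model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Chang, Ahn and Jung (2024) showed that $K$ classes sharing a covariance matrix with $m$ strong spikes can be classified perfectly as the dimension $p$ grows with the sample size $n$ fixed. Their rule abandons the subspace on which the training data pile in favor of a negatively ridged one. We determine when piling must be abandoned. Call a classifier *piling* if it sees the test observation only through its projection onto a subspace where the training data pile. Under their assumptions, with $m$ known and $n\ge K+m+1$, we construct an asymptotically perfect piling classifier whenever $K\ge m+1$. If $K\ge m+2$, a single direction suffices, and training and test data pile together on a $(K-m-1)$-dimensional subspace. Both thresholds are sharp. For Gaussian data, every piling classifier that uses $d$ dimensions has worst-case error at least of order $p^{-(K-m-1)/2}d^{-1/2}$ if $K\ge m+1$, and bounded away from zero if $K\le m$. When $n\ge 3K-m$, this bound is attained up to a constant factor for every $d$.

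**Keywords** Data piling · HDLSS · Multiclass classification · Minimax lower bound · Benign overfitting

## 1 Introduction

In high-dimension, low-sample size (HDLSS) classification, there are many directions along which all training observations of a class have the same projection. These *data piling* directions form the null space of the within-scatter matrix $\mathbf S_W$. With $K$ classes, the part of this null space that lies in the sample space is the $(K-1)$-dimensional *maximal data piling* (MDP) subspace $\mathcal W_{MDP}$ (Ahn & Marron, 2010; Kim et al., 2024). Any affine function that interpolates a coding of the class labels depends on its argument only through this null space.

Suppose that the common covariance matrix has $m$ eigenvalues of order $p$ and that the sample size is fixed. Then test data do not pile on $\mathcal W_{MDP}$. Chang et al. (2021), for two classes, and Kim et al. (2024), for $K$ classes, found another subspace on which they do. This *second data piling* (SDP) subspace is estimated with a negative ridge parameter and gives asymptotically perfect classification. In the three-class simulation of Kim et al. (2024), the resulting error at $p=10{,}000$ is $0.001$, against $0.133$ for the nearest centroid rule on $\mathcal W_{MDP}$.

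Can their result be improved so that the training data still pile? The answer depends on whether there are more classes than spikes. The table gives the order of the minimax error of piling classifiers for Gaussian data, with $n\ge 3K-m$ in the last two rows.

| Number of classes | Boundedly many piling directions | Whole null space of $\mathbf S_W$ |
|---|---|---|
| $K\le m$ | $1$ | $1$ |
| $K=m+1$ | $1$ | $p^{-1/2}$ |
| $K\ge m+2$ | $p^{-(K-m-1)/2}$ | $p^{-(K-m)/2}$ |

Three observations per class meet the condition on $n$. Further observations leave the exponents unchanged, whereas each further class gains a factor $p^{-1/2}$.

### 1.1 Related work

**Data piling** The closest works are Chang et al. (2021) and Kim et al. (2024). The former also shows that, along its binary ridge path, only the SDP direction classifies perfectly. Kim et al. (2022) treat two classes with unequal covariances, and Nakayama (2026) proves that the hard-margin support vector machine is inconsistent under strong spikes with fixed $n$. Distances to piles have been used for clustering (Ahn et al., 2012). In pattern recognition, classifying within the null space of $\mathbf S_W$ is known as null space discriminant analysis or the method of discriminative common vectors (Chen et al., 2000; Cevikalp et al., 2005; Ye & Xiong, 2006). We know of no earlier lower bound that covers all such rules, and no earlier threshold in the number of classes for them.

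**Benign overfitting** Wang et al. (2021) and Wu and Sahai (2023) analyze multi-category minimum-norm interpolation, and Bing and Wegkamp (2022) analyze binary interpolation in a latent factor model. These works concern particular interpolators with large samples. We keep $n$ fixed and optimize over both the subspace and the assignment rule.

**Sources of our tools** Reboredo et al. (2016) determine how many linear measurements separate known low-rank Gaussian classes at low noise. The dimension count behind our threshold $K\ge m+2$ is of the same kind, although here the measurements are dictated by the training data and the model must be estimated. Differencing squared distances is the classical device of trilateration. Our estimators use the eigenvalue correction of Yata and Aoshima (2012) and a rescaling of principal component scores in the spirit of Jung (2022).

### 1.2 Our contributions

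First, we show that $\mathcal W_{MDP}$ contains a subspace of dimension $K-m-1$, and none larger, on which test data also pile (Theorem 1). Such a subspace cannot occur with two classes. We then construct asymptotically perfect piling classifiers: a linear one for $K\ge m+2$ and a nonlinear one for $K\ge m+1$ (Theorem 2). These results hold under the assumptions of Kim et al. (2024), with $m$ known and $n\ge K+m+1$, which their estimator also requires.

Our main result is a lower bound for all piling classifiers under Gaussian models (Theorem 3). It allows arbitrary use of the training data, directions outside the sample space, nonlinear assignment rules, and training piles of bounded width. Theorem 4 matches it, without logarithmic factors, when $n\ge 3K-m$.

Section 2 sets up the problem, Section 3 gives the constructions and Section 4 the error rates. Section 5 works out an example. All proofs are in Appendix A.

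## 2 Preliminaries

### 2.1 Data models

The integers $K\ge2$, $m\ge1$ and $n_1,\dots,n_K\ge 1$ are fixed, with $n=\sum_k n_k$ and $\nu=n-K$. The training data $\mathcal X$ consist of independent observations, $n_k$ of them from an absolutely continuous distribution on $\mathbb R^p$ with mean $\boldsymbol\mu_k$ and covariance $\boldsymbol\Sigma$. An independent test observation $Y$ has class $\pi(Y)$.

Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\boldsymbol\Sigma$, and let $\mathcal U$ be the span of its first $m$ eigenvectors. We identify $\mathcal U$ with $\mathbb R^m$ through these eigenvectors. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\|\cdot\|$ for the Euclidean or spectral norm. Fix $L\ge2$.

**Assumption 1** (Strong spikes) $p/L\le\lambda_m\le\lambda_1\le Lp$, $\lambda_{m+1}\le L$, and $\tau^2:=p^{-1}\sum_{i>m}\lambda_i\ge1/L$.

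**Assumption 2** (Separated means) For $k\ne l$, $\|\boldsymbol\mu_k-\boldsymbol\mu_l\|^2\le Lp$ and
$$\Delta_{kl}:=p^{-1}\|P_{\mathcal U^\perp}(\boldsymbol\mu_k-\boldsymbol\mu_l)\|^2\ge1/L .$$

**Assumption 3** (Weakly dependent scores) In each class, the standardized principal component scores are the first $p$ terms of a fixed random sequence that has bounded fourth moments and is $\rho$-mixing after a permutation.

Assumptions 1–4 of Kim et al. (2024) imply these for some $L$ and all large $p$. We put $\Delta_{kk}=0$, and write $\Theta_p$ for the set of Gaussian models satisfying Assumptions 1 and 2.

Let $\bar X_k$ and $\bar X$ be the class means and the overall mean of $\mathcal X$. Let $\mathcal S_X$ be the span of the centered training data. The matrix $\mathbf S_W=\sum_{k,j}(X_{kj}-\bar X_k)(X_{kj}-\bar X_k)'$ has nonzero eigenvalues $\hat\lambda_1>\dots>\hat\lambda_\nu$ with eigenvectors $\hat{\mathbf u}_i$. Let $\mathbf Q$ be the projection onto its null space. Almost surely, for $p\ge n$,
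$$\mathcal S_X=\mathcal W_{MDP}\oplus\operatorname{span}(\mathbf S_W),\qquad \operatorname{null}(\mathbf S_W)=\mathcal W_{MDP}\oplus\mathcal S_X^\perp ,$$
where $\mathcal W_{MDP}=\operatorname{span}\{\mathbf Q(\bar X_j-\bar X_K):j<K\}$ and $N:=\dim\mathcal S_X^\perp=p-n+1$.

### 2.2 Piling classifiers

**Definition 1** Let $1\le d\le p$ and $\omega\ge0$. A *$(d,\omega)$-piling classifier* is a rule $\phi(Y;\mathcal X)=f(P_{\mathcal V}Y;\mathcal X)$, where $\mathcal V=\mathcal V(\mathcal X)\subset\mathbb R^p$ has dimension at most $d$ and
$$\mathbf v'\mathbf S_W\mathbf v\le\omega^2\quad\text{for every unit vector }\mathbf v\in\mathcal V .$$
Both $\mathcal V$ and $f$ may be arbitrary measurable functions of $\mathcal X$ and may be randomized.

The case $\omega=0$ is exact piling. It includes every rule based on $\mathcal W_{MDP}$ and every decoding of an affine interpolator of the labels. The error of a classifier is
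$$\operatorname{err}(\phi)=K^{-1}\sum_{k=1}^K\mathbb P\{\phi(Y;\mathcal X)\ne k\mid\pi(Y)=k\},$$
where the probability covers both training and test data.

Following Kim et al. (2024), but allowing any dimension, we say that $\mathcal V(\mathcal X)$ *induces SDP* if $p^{-1/2}\|P_{\mathcal V}(Y-Y^*)\|\xrightarrow{P}0$ for independent test observations $Y,Y^*$ from any one class.

### 2.3 Distances to the training piles

In the null space of $\mathbf S_W$, the training data occupy $K$ points. Let $\boldsymbol\rho(Y)\in\mathbb R^K$ collect the scaled squared distances to them:
$$\rho_j(Y)=p^{-1}\|\mathbf Q(Y-\bar X_j)\|^2 .$$
Define the leading scores $\mathbf t=p^{-1/2}P_{\mathcal U}(Y-\boldsymbol\mu_K)$ and $\bar{\mathbf t}_j=p^{-1/2}P_{\mathcal U}(\bar X_j-\boldsymbol\mu_K)$. Let $\bar{\mathbf T}$ be the $K\times m$ matrix with rows $\bar{\mathbf t}_j'$. Let $\boldsymbol\Phi$ be the $m\times m$ matrix of $p^{-1}P_{\mathcal U}\mathbf S_WP_{\mathcal U}$ on $\mathcal U$, and put $\mathbf M=(\mathbf I_m+\boldsymbol\Phi/\tau^2)^{-1}$. Define $F_k:\mathbb R^m\to\mathbb R^K$ by
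$$F_k(\mathbf s)_j=(\mathbf s-\bar{\mathbf t}_j)'\mathbf M(\mathbf s-\bar{\mathbf t}_j)+\Delta_{kj}+\tau^2(1+n_j^{-1}).\tag{1}$$

**Lemma 1** *Under Assumptions 1–3, if $\pi(Y)=k$, then $\boldsymbol\rho(Y)-F_k(\mathbf t)\xrightarrow{P}\mathbf 0$ as $p\to\infty$.*

Let $\boldsymbol\beta_{kl}=(\Delta_{kj}-\Delta_{lj})_{j=1}^K$. Expanding (1) gives, for all $\mathbf s,\mathbf g\in\mathbb R^m$,
$$F_k(\mathbf s)-F_l\big(\mathbf s+\tfrac12\mathbf M^{-1}\mathbf g\big)=\boldsymbol\beta_{kl}+\bar{\mathbf T}\mathbf g-\big(\mathbf s'\mathbf g+\tfrac14\mathbf g'\mathbf M^{-1}\mathbf g\big)\mathbf 1 .\tag{2}$$

This identity explains the three regimes. For $K\ge m+1$, the classes lie on translates of one $m$-dimensional paraboloid, whose affine hull has dimension $m+1$. If $K\ge m+2$, the hulls are almost surely parallel and distinct, so a linear functional separates them. If $K=m+1$, the hulls coincide, but the paraboloids meet only in lower dimension. If $K\le m$, the images of the $F_k$ overlap in open sets.

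## 3 Perfect classification with piled training data

In this section $n\ge K+m+1$, and $m$ is known.

### 3.1 Simultaneous piling of training and test data

Define
$$\mathcal A=\Big\{\mathbf a\in\mathbb R^K:\ \mathbf a'\mathbf 1=0,\ \ \hat{\mathbf u}_i'\sum_ja_j\bar X_j=0\text{ for }i\le m\Big\},\qquad \mathcal J=\Big\{\mathbf Q\sum_ja_j\bar X_j:\mathbf a\in\mathcal A\Big\}.$$
The subspace $\mathcal J$ involves no ridge parameter. It lies in $\mathcal W_{MDP}$, so the training data pile on it exactly.

**Theorem 1** *Suppose that Assumptions 1–3 hold and $n\ge K+m+1$.*

(i) *If $K\ge m+2$, then $\mathcal J$ induces SDP, and $\dim\mathcal J=K-m-1$ with probability tending to one.*

(ii) *If a subspace of $\mathcal W_{MDP}$ of fixed dimension $d\ge1$ induces SDP, then $d\le K-m-1$.*

### 3.2 Two piling classifiers

We estimate the maps $F_k$ up to a common change of coordinates in $\mathbb R^m$. Put $\ell_i=\hat\lambda_i/p$ and $\hat\tau^2=(\nu-m)^{-1}\sum_{i=m+1}^{\nu}\ell_i$. Let
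$$\hat{\mathbf t}_j=\left(\sqrt{\frac{\ell_i}{\ell_i-\hat\tau^2}}\ \frac{\hat{\mathbf u}_i'(\bar X_j-\bar X_K)}{\sqrt p}\right)_{i=1}^m,\qquad \hat{\mathbf M}=\operatorname{diag}\Big(\frac{\hat\tau^2}{\ell_i}\Big)_{i=1}^m,\tag{3}$$
$$\hat\Delta_{kj}=p^{-1}\|\bar X_k-\bar X_j\|^2-\|\hat{\mathbf t}_k-\hat{\mathbf t}_j\|^2-\hat\tau^2(n_k^{-1}+n_j^{-1})\quad(k\ne j),\qquad\hat\Delta_{kk}=0 .$$
Define $\hat F_k$, $\hat{\boldsymbol\beta}_{kl}$ and $\hat{\mathbf T}$ by substituting these estimates into $F_k$, $\boldsymbol\beta_{kl}$ and $\bar{\mathbf T}$. Identity (2) also holds for the estimates, and $\mathcal A$ is the orthogonal complement of $\mathbf 1$ and the columns of $\hat{\mathbf T}$. Ties below are broken in any measurable way.

**A linear rule.** Let $K\ge m+2$. Choose a unit vector $\hat{\mathbf a}\in\mathcal A$ that maximizes $\min_{k\ne l}|\mathbf a'\hat{\boldsymbol\beta}_{kl}|$, and set
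$$\phi_{LIN}(Y;\mathcal X)=\operatorname*{argmin}_k\big|\hat{\mathbf a}'\{\boldsymbol\rho(Y)-\hat F_k(\mathbf 0)\}\big| .$$
Since $\hat{\mathbf a}'\mathbf 1=0$, the statistic $\hat{\mathbf a}'\boldsymbol\rho(Y)$ is an affine function of the projection of $Y$ onto $\mathbf Q\sum_j\hat a_j\bar X_j\in\mathcal J$. Hence $\phi_{LIN}$ is a $(1,0)$-piling classifier.

**A nearest paraboloid rule.** For $K\le d\le p-n+K$, put $d_0=d-K+1$ and $\chi=(d_0/N)^{1/2}$. Draw a uniformly distributed $d_0$-dimensional subspace $\mathcal V_0\subset\mathcal S_X^\perp$, and estimate $\rho_j(Y)$ by
$$\hat\rho_j(Y)=p^{-1}\big\{\|P_{\mathcal W_{MDP}}(Y-\bar X_j)\|^2+\chi^{-2}\|P_{\mathcal V_0}(Y-\bar X)\|^2\big\}.$$
For $\mathbf z\in\mathbb R^K$, write
$$\operatorname{av}(\mathbf z)=\mathbf 1'\mathbf z/K,\qquad \Pi\mathbf z=\mathbf z-\operatorname{av}(\mathbf z)\mathbf 1,\qquad \|\mathbf z\|_\chi=\|\Pi\mathbf z\|+\chi|\operatorname{av}(\mathbf z)| .$$
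Set
$$\phi_d(Y;\mathcal X)=\operatorname*{argmin}_k\ \min_{\mathbf s\in\mathbb R^m}\|\hat{\boldsymbol\rho}(Y)-\hat F_k(\mathbf s)\|_\chi .$$
This is a $(d,0)$-piling classifier with $\mathcal V=\mathcal W_{MDP}\oplus\mathcal V_0$. For $d=p-n+K$ it is not randomized and $\hat{\boldsymbol\rho}=\boldsymbol\rho$. We then call it $\phi_{NULL}$.

**Theorem 2** *Suppose that Assumptions 1–3 hold and $n\ge K+m+1$. As $p\to\infty$, $\operatorname{err}(\phi_{LIN})\to0$ if $K\ge m+2$, and $\operatorname{err}(\phi_{NULL})\to0$ if $K\ge m+1$.*

In particular, with two classes and one spike, the MDP score together with the distance from $Y$ to the affine hull of the training data suffices for perfect classification.

## 4 The minimax error of piling classifiers

From now on, $c$ and $C$ denote positive constants that depend only on $n,K,m,L$, and "large $p$" means that $p$ exceeds such a constant. Define
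$$r_p(d)=\begin{cases}1,&K\le m,\\ p^{-(K-m-1)/2}\,d^{-1/2},&K\ge m+1.\end{cases}$$
For $\theta\in\Theta_p$, let $[\theta]\subset\Theta_p$ be the set of models obtained by applying one orthogonal transformation and one translation to all classes.

**Theorem 3** *Let $p$ be large, $1\le d\le p$ and $\omega\ge0$. Let $\theta\in\Theta_p$ be any model with $\lambda_{m+1}=\dots=\lambda_p$. Then every $(d,\omega)$-piling classifier $\phi$ satisfies*
$$\sup_{\theta^*\in[\theta]}\operatorname{err}_{\theta^*}(\phi)\ \ge\ c\,e^{-C\omega^2}\,r_p(d).$$

The theorem places no condition on the class sizes, and it applies to every arrangement of means allowed by Assumption 2. The classifier may know the whole model except its position and orientation. Taking $K\le m$, or $K=m+1$ with bounded $d$, shows that neither threshold in Theorem 2 can be lowered.

**Theorem 4** *Suppose that $K\ge m+1$, $n\ge3K-m$ and $p$ is large. For $K\le d\le p-n+K$,*
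$$\sup_{\theta\in\Theta_p}\operatorname{err}_\theta(\phi_d)\le C\,r_p(d).$$
*If $K\ge m+2$, then also $\sup_{\theta\in\Theta_p}\operatorname{err}_\theta(\phi_{LIN})\le C\,r_p(1)$.*

**Corollary 1** *Fix $\omega\ge0$, and suppose that $K\le m$ or $n\ge3K-m$. Uniformly in $1\le d\le p$, as $p\to\infty$,*
$$\inf_{\phi\ (d,\omega)\text{-piling}}\ \sup_{\theta\in\Theta_p}\operatorname{err}_\theta(\phi)\asymp r_p(d).$$

The next proposition confirms that piling is what causes these limits.

**Proposition 1** *Let $n\ge K+m+1$, with any $K\ge2$.*

(i) *Under Assumptions 1–4 of Kim et al. (2024), if $\omega\to\infty$, however slowly, there is a $(K-1,\omega)$-piling classifier whose error tends to zero.*

(ii) *There is an unrestricted classifier whose error is $O(p^{-\gamma})$ uniformly on $\Theta_p$, for every $\gamma<(n-K-m+1)/4$.*

If $n\ge3K-m$, then $(n-K-m+1)/4>(K-m)/2$. Thus, in the setting of Theorem 4, piling permits perfect classification but costs a power of $p$ in the minimax error.

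## 5 An example

The simulation model of Kim et al. (2024, Section 5) has three Gaussian classes of size $20$, with $\boldsymbol\Sigma=20\mathbf I_p+\mathbf 1_p\mathbf 1_p'$ and
$$\boldsymbol\mu_1=(\mathbf 1_{p/2}',\sqrt3\,\mathbf 1_{p/2}')',\qquad\boldsymbol\mu_2=(\sqrt3\,\mathbf 1_{p/2}',-\mathbf 1_{p/2}')',\qquad\boldsymbol\mu_3=\mathbf 0 .$$
The projections of these means onto $\mathcal U^\perp$ are $(1-\sqrt3)/2$, $(1+\sqrt3)/2$ and $0$ times $(\mathbf 1_{p/2}',-\mathbf 1_{p/2}')'$. Our assumptions therefore hold, with $m=1$ and $K=m+2$.

Writing $s_j=\hat{\mathbf u}_1'\bar X_j$, the line $\mathcal J$ is spanned by
$$\mathbf Q\{(s_2-s_3)\bar X_1+(s_3-s_1)\bar X_2+(s_1-s_2)\bar X_3\}.$$
On this line, the training data pile exactly and the test data pile asymptotically. By Theorem 4, $\phi_{LIN}$ has error $O(p^{-1/2})$ and $\phi_{NULL}$ has error $O(p^{-1})$. By Theorem 3, these orders are optimal, for bounded $d$ and for arbitrary $d$ respectively, in the worst case over rigid motions of the model. So the MDP subspace in that simulation does support perfect classification, although the nearest centroid rule on it performed poorly.

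## 6 Conclusion

With $m$ common strong spikes and $n\ge K+m+1$, piling of the training data is compatible with asymptotically perfect classification throughout the model class exactly when $K\ge m+1$. With boundedly many directions, the condition is $K\ge m+2$. For Gaussian data and $n\ge 3K-m$, the best error of a piling classifier has order $r_p(d)$.

Our constants depend on $n$, so the results do not address growing samples. For $K+m+1\le n<3K-m$ we obtain the thresholds and the lower bound, but not a matching rate. The lower bound is a worst case over positions and orientations, so it does not exclude gains from prior information such as sparsity.

## Appendix A: Technical details and proofs

Throughout, $p$ is large, and $O(\cdot)$ denotes a bound in norm with a constant depending only on $n,K,m,L$. The constant $c_0>0$ is sufficiently small. Constants, including exponents, may change from line to line.

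### A.1 Scores and noise

Index the training observations by $1,\dots,n$ and the test observation by $0$. If observation $i$ is in class $k$, write
$$\mathbf x_i=p^{-1/2}(X_i-\boldsymbol\mu_K)=\mathbf t_i+\mathbf b_k+\mathbf e_i ,$$
where $\mathbf t_i=P_{\mathcal U}\mathbf x_i$, $\mathbf b_k=p^{-1/2}P_{\mathcal U^\perp}(\boldsymbol\mu_k-\boldsymbol\mu_K)$, and $\mathbf e_i\perp\mathcal U$ has mean zero. Put $\mathbf y=\mathbf x_0$, so that $\mathbf t=\mathbf t_0$. Bars denote training means. Let
$$\eta=\max_{i,j,k}\ \max\{|\mathbf e_i'\mathbf e_j-\tau^2\delta_{ij}|,\ |\mathbf e_i'\mathbf b_k|\}.$$

Fix an $n\times\nu$ matrix whose columns are orthonormal and orthogonal to the class indicators. Multiplying $[\mathbf x_1,\dots,\mathbf x_n]$ by it gives $\mathbf R=\mathbf T+\mathbf E$, where the columns of $\mathbf T$ lie in $\mathcal U$ and those of $\mathbf E$ in $\mathcal U^\perp$. Then $\mathbf R\mathbf R'=\mathbf S_W/p$, $\mathbf T\mathbf T'=\boldsymbol\Phi$, and
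$$\mathbf E'\mathbf E=\tau^2\mathbf I+O(\eta),\qquad \mathbf E'\mathbf b_k,\ \mathbf E'\bar{\mathbf e}_j,\ \mathbf E'\mathbf e_0=O(\eta).\tag{A1}$$
Put $H=1+\|\mathbf T\|+\|\bar{\mathbf T}\|+\|\mathbf t\|$. If $\nu\ge m$, put $\kappa=1+1/\lambda_{\min}(\boldsymbol\Phi)$. Statements involving $\kappa$ assume $\nu\ge m$.

**Lemma 2**

(i) *Under Assumptions 1–3, $\eta\xrightarrow{P}0$ and $H,\kappa=O_P(1)$. Also, $\mathbb P\{(\mathbf T,\bar{\mathbf T},\mathbf t)\in B\}\to0$ as $\operatorname{vol}(B)\to0$, uniformly in $p$ and $B$.*

(ii) *Uniformly on $\Theta_p$, the following hold. The variables $\eta,\mathbf T,\bar{\mathbf T},\mathbf t$ are independent. The entries of $\mathbf T,\bar{\mathbf T},\mathbf t$ are independent and normal, with means $O(1)$ and variances in $[c,C]$. For $r>0$, $\mathbb E\eta^r\le C_rp^{-r/2}$. For $0<r<(\nu-m+1)/2$ and $s\ge0$, $\mathbb E\{\kappa^r(1+\|\mathbf T\|)^s\}\le C_{r,s}$.*

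*Proof* (i) The variables $\mathbf e_i'\mathbf e_j$ for $i\ne j$, and $\mathbf e_i'\mathbf b_k$, have mean zero and variance at most $L^2/p$. The variable $\|\mathbf e_i\|^2$ has mean $\tau^2$. Its variance is at most a constant times $p^{-1}\{1+\sum_{l\le p}\varrho(l)\}\to0$, where the $\varrho(l)$ are the mixing coefficients (cf. Jung & Marron, 2009).

The triple $(\mathbf T,\bar{\mathbf T},\mathbf t)$ is an affine image of the $m(n+1)$ leading standardized scores. These scores have an absolutely continuous law that does not depend on $p$. The affine map and its inverse have bounded coefficients. This gives $H=O_P(1)$ and the claim about $B$. The volume of $\{H\le h,\ \lambda_{\min}(\mathbf T\mathbf T')\le x\}$ tends to zero with $x$, so $\kappa=O_P(1)$.

(ii) The distributional claims follow from normality and orthogonality. Each term in $\eta$ is the absolute value of a centered Gaussian polynomial of degree at most two with variance $O(1/p)$. Equivalence of moments for such polynomials bounds $\mathbb E\eta^r$.

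The least singular value of $\mathbf T$ is at least $m^{-1/2}$ times the smallest distance from a row to the span of the other rows. Each squared distance is a chi-squared variable with $\nu-m+1$ degrees of freedom, times a factor at least $1/L$. Hence $\mathbb P\{\lambda_{\min}(\boldsymbol\Phi)\le x\}\le Cx^{(\nu-m+1)/2}$, and Hölder's inequality gives the last claim. □

### A.2 Deterministic approximations

**Lemma 3** *Let $\eta\le c_0$. For $i=1,2$, let $\mathbf s_i\in\mathcal U$, and let $\mathbf w_i$ be a linear combination of the $\mathbf b_k$, the $\bar{\mathbf e}_j$ and $\mathbf e_0$, with bounded coefficients. Then*
$$(\mathbf s_1+\mathbf w_1)'\mathbf Q(\mathbf s_2+\mathbf w_2)=\mathbf s_1'\mathbf M\mathbf s_2+\mathbf w_1'\mathbf w_2+O\{\eta(1+\|\mathbf s_1\|)(1+\|\mathbf s_2\|)\}.$$
*If $\mathbf e_0$ does not appear, $\eta$ may be computed from the training data alone.*

*Proof* The case $\nu=0$ is trivial. Otherwise, let $\mathbf G=\mathbf R'\mathbf R$ and $\mathbf G_0=\mathbf T'\mathbf T+\tau^2\mathbf I$. By (A1), $\mathbf G-\mathbf G_0=O(\eta)$, and both matrices dominate $\mathbf T'\mathbf T+(\tau^2/2)\mathbf I$. Thus $\mathbf G^{-1}$, $\mathbf G^{-1}\mathbf T'$ and $\mathbf G_0^{-1}\mathbf T'$ are $O(1)$, and
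$$\mathbf T\mathbf G^{-1}\mathbf T'-\mathbf T\mathbf G_0^{-1}\mathbf T'=\mathbf T\mathbf G^{-1}(\mathbf G_0-\mathbf G)\mathbf G_0^{-1}\mathbf T'=O(\eta).$$
The claim follows from $\mathbf Q=\mathbf I-\mathbf R\mathbf G^{-1}\mathbf R'$, from $\mathbf R'(\mathbf s_i+\mathbf w_i)=\mathbf T'\mathbf s_i+O(\eta)$, and from $\mathbf I-\mathbf T\mathbf G_0^{-1}\mathbf T'=\mathbf M$. □

Applying Lemma 3 to $\mathbf y-\bar{\mathbf x}_j$ with $\pi(Y)=k$ gives
$$\boldsymbol\rho(Y)=F_k(\mathbf t)+O(\eta H^2).\tag{A2}$$
For a unit vector $\mathbf a\perp\mathbf 1$, put $\mathbf w_{\mathbf a}=\mathbf Q\sum_ja_j\bar{\mathbf x}_j$. Every vector in $\mathcal W_{MDP}$ is a multiple of some $\mathbf w_{\mathbf a}$. With $H_0=1+\|\bar{\mathbf T}\|$, Lemma 3 also gives
$$P_{\mathcal U}\mathbf w_{\mathbf a}=\mathbf M\bar{\mathbf T}'\mathbf a+O(\eta H_0),\qquad \tau^2/n-C\eta H_0^2\le\|\mathbf w_{\mathbf a}\|^2\le CH_0^2 .\tag{A3}$$

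**Lemma 4** *Let $\nu\ge m+1$ and $\eta\kappa\le c_0$. Then $\hat\tau^2=\tau^2+O(\eta)$ and $\|\hat{\mathbf M}^{-1}\|\le CH^2$. There is an orthogonal matrix $\boldsymbol\Psi$ such that $\hat{\mathbf t}_j=\boldsymbol\Psi(\bar{\mathbf t}_j-\bar{\mathbf t}_K)+O(\eta\kappa H)$ and, for all $\mathbf s,\mathbf g\in\mathbb R^m$,*
$$\hat F_k\{\boldsymbol\Psi(\mathbf s-\bar{\mathbf t}_K)\}=F_k(\mathbf s)+O\{\eta\kappa H^2(H+\|\mathbf s\|)^2\},\tag{A4}$$
$$\Pi(\hat{\boldsymbol\beta}_{kl}+\hat{\mathbf T}\boldsymbol\Psi\mathbf g)=\Pi(\boldsymbol\beta_{kl}+\bar{\mathbf T}\mathbf g)+O\{\eta\kappa H^2(1+\|\mathbf g\|)\}.\tag{A5}$$

*Proof* The eigenvalues of $\mathbf G=\mathbf R'\mathbf R$ are the $\ell_i$. Let $\mathbf V$ hold its first $m$ eigenvectors, with signs chosen so that $\hat{\mathbf u}_i=\mathbf R\mathbf v_i/\sqrt{\ell_i}$. Put $\hat{\boldsymbol\Phi}=\operatorname{diag}(\ell_i-\hat\tau^2)_{i\le m}$. Since $\mathbf G=\mathbf T'\mathbf T+\tau^2\mathbf I+O(\eta)$ and $\mathbf T$ has rank $m$, Weyl's inequality gives
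$$\hat\tau^2=\tau^2+O(\eta),\qquad\|\hat{\boldsymbol\Phi}^{-1}\|\le2\kappa,\qquad\mathbf V\hat{\boldsymbol\Phi}\mathbf V'=\mathbf T'\mathbf T+O(\eta).$$
Hence $\mathbf B=\hat{\boldsymbol\Phi}^{-1/2}\mathbf V'\mathbf T'$ satisfies $\mathbf B\mathbf B'=\mathbf I+O(\eta\kappa)$. Its orthogonal polar factor $\boldsymbol\Psi$ therefore satisfies $\mathbf B=\boldsymbol\Psi+O(\eta\kappa)$. By (3) and (A1),
$$\hat{\mathbf t}_j=\hat{\boldsymbol\Phi}^{-1/2}\mathbf V'\mathbf R'(\bar{\mathbf x}_j-\bar{\mathbf x}_K)=\mathbf B(\bar{\mathbf t}_j-\bar{\mathbf t}_K)+O(\eta\kappa^{1/2}).\tag{A6}$$
This proves the claim for $\hat{\mathbf t}_j$. For $k\neq j$,
$$\|\bar{\mathbf x}_k-\bar{\mathbf x}_j\|^2=\|\bar{\mathbf t}_k-\bar{\mathbf t}_j\|^2+\Delta_{kj}+\tau^2(n_k^{-1}+n_j^{-1})+O(\eta),$$
so $\hat\Delta_{kj}=\Delta_{kj}+O(\eta\kappa H^2)$. As $\Pi\mathbf 1=\mathbf 0$, (A5) follows.

Next, $\|\mathbf T(\mathbf I-\mathbf V\mathbf V')\|^2=\|(\mathbf I-\mathbf V\mathbf V')\mathbf T'\mathbf T(\mathbf I-\mathbf V\mathbf V')\|=O(\eta)$. Thus $\mathbf B'\hat{\boldsymbol\Phi}\mathbf B=\mathbf T\mathbf V\mathbf V'\mathbf T'=\boldsymbol\Phi+O(\eta)$, and so $\boldsymbol\Psi'\hat{\boldsymbol\Phi}\boldsymbol\Psi=\boldsymbol\Phi+O(\eta\kappa H^2)$.

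Finally, $\hat{\mathbf M}=(\mathbf I+\hat{\boldsymbol\Phi}/\hat\tau^2)^{-1}$, which bounds $\|\hat{\mathbf M}^{-1}\|$. The map $\mathbf A\mapsto(\mathbf I+\mathbf A)^{-1}$ is 1-Lipschitz on positive semidefinite matrices, so $\boldsymbol\Psi'\hat{\mathbf M}\boldsymbol\Psi=\mathbf M+O(\eta\kappa H^2)$. Substitution into (1), with $\|\hat{\mathbf M}\|\le1$, gives (A4). □

### A.3 The volume of ambiguous configurations

Put $q=K-m-1$. For $k\ne l$, coordinates $k$ and $l$ of $\boldsymbol\beta_{kl}$ are $-\Delta_{kl}$ and $\Delta_{kl}$. Hence
$$c\le\|\Pi\boldsymbol\beta_{kl}\|\le\|\boldsymbol\beta_{kl}\|\le C .\tag{A7}$$

**Lemma 5** *Let $q\ge0$, $h\ge1$ and $0<\epsilon\le\delta$. Fix $\boldsymbol\beta=\boldsymbol\beta_{kl}$ with $k\neq l$, and fix $\mathbf M$ with $\|\mathbf M^{-1}\|\le h$. Consider pairs $(\bar{\mathbf T},\mathbf t)$ with $\|\bar{\mathbf T}\|,\|\mathbf t\|\le h$.*

(a) *The pairs for which $\|\Pi(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)\|\le\epsilon(1+\|\mathbf g\|)$ for some $\mathbf g\in\mathbb R^m$ have volume at most $Ch^C\epsilon^q$.*

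(b) *The pairs for which some $\mathbf g$ with $\|\mathbf g\|\le h$ satisfies*
$$\|\Pi(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)\|\le\epsilon,\qquad\big|\operatorname{av}(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)-\mathbf t'\mathbf g-\tfrac14\mathbf g'\mathbf M^{-1}\mathbf g\big|\le\delta$$
*have volume at most $Ch^C\epsilon^q\delta$.*

*Proof* Both bounds are trivial if $\epsilon>c_0$, so assume $\epsilon\le c_0$.

(a) Take an $(\epsilon/h)$-net of the unit sphere of $\mathbb R^{m+1}$ with at most $C(h/\epsilon)^m$ points. Normalize $(1,\mathbf g)$ and pass to the nearest net point $(\gamma_0,\boldsymbol\gamma)$. Then $\|\Pi(\gamma_0\boldsymbol\beta+\bar{\mathbf T}\boldsymbol\gamma)\|\le C\epsilon$, and (A7) forces $\|\boldsymbol\gamma\|\ge c/h$.

For a fixed net point, $\Pi\bar{\mathbf T}\boldsymbol\gamma/\|\boldsymbol\gamma\|$ consists of $K-1$ orthonormal coordinates of $\bar{\mathbf T}$, and it is confined to a ball of radius $Ch\epsilon$. The corresponding volume is at most $Ch^C\epsilon^{K-1}$. Summing over the net proves (a).

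(b) Take an $(\epsilon/h^2)$-net of $\{\|\mathbf g\|\le h\}$ with at most $C(h^3/\epsilon)^m$ points. At the nearest net point, both inequalities hold with $C\epsilon$ and $C\delta$, and again $\|\mathbf g\|\ge c/h$. For a fixed net point, $\bar{\mathbf T}$ is confined to a set of volume $Ch^C\epsilon^{K-1}$. Given $\bar{\mathbf T}$, the vector $\mathbf t$ is confined to a slab of width $Ch\delta$. Summing over the net proves (b). □

For the rule $\phi_d$, we have
$$\hat{\boldsymbol\rho}=\boldsymbol\rho+\xi\,\|P_{\mathcal S_X^\perp}(\mathbf y-\bar{\mathbf x})\|^2\,\mathbf 1 ,$$
where $\xi$ is independent of all the data. The variable $1+\xi$ is distributed as $(N/d_0)Z_{d_0}/Z_N$, with $Z_j$ the sum of the first $j$ squares in a standard normal sequence. The ratio $Z_{d_0}/Z_N$ is independent of $Z_N$. Therefore, for $r\ge1$,
$$\mathbb E|\xi|^r=\frac{\mathbb E|Z_{d_0}/d_0-Z_N/N|^r}{\mathbb E(Z_N/N)^r}\le C_rd_0^{-r/2}.$$
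Put $\eta_*=\eta+\chi|\xi|$ for $\phi_d$, and $\eta_*=\eta$ for $\phi_{LIN}$. For $\phi_{NULL}$, $\xi=0$. On $\Theta_p$, the variable $\eta_*$ is independent of $(\mathbf T,\bar{\mathbf T},\mathbf t)$ and satisfies $\mathbb E\eta_*^r\le C_rp^{-r/2}$.

**Lemma 6** *Let $\nu\ge m+1$. Consider $\phi_{LIN}$ with $q\ge1$, or $\phi_d$ with $q\ge0$. For each value of $\mathbf T$, each $\zeta>0$ and each $h\ge1+\|\mathbf T\|$, there is a set $B(\mathbf T,\zeta,h)$ with the following property. If $\eta_*\le\zeta$, $\|\bar{\mathbf T}\|\le h$, $\|\mathbf t\|\le h$ and $Y$ is misclassified, then $(\bar{\mathbf T},\mathbf t)\in B(\mathbf T,\zeta,h)$. Its volume is at most*
$$Ch^C(\zeta\kappa)^q\ \text{ for }\phi_{LIN},\qquad Ch^C(\zeta\kappa)^{q+1}/\chi\ \text{ for }\phi_d .$$

*Proof* If $\zeta\kappa>c_0$, take all pairs with $\|\bar{\mathbf T}\|,\|\mathbf t\|\le h$. Otherwise, let $\pi(Y)=k$, $\hat{\mathbf s}=\boldsymbol\Psi(\mathbf t-\bar{\mathbf t}_K)$ and $\epsilon=C\zeta\kappa h^4$. By (A2), (A4) and $\|\mathbf y-\bar{\mathbf x}\|\le Ch$,
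$$\|\boldsymbol\rho-\hat F_k(\hat{\mathbf s})\|\le\epsilon,\qquad\text{and, for }\phi_d,\qquad\|\hat{\boldsymbol\rho}-\hat F_k(\hat{\mathbf s})\|_\chi\le\epsilon .$$

*The rule $\phi_{LIN}$.* Since $\hat{\mathbf a}\in\mathcal A$, the number $\hat{\mathbf a}'\hat F_k(\mathbf s)$ does not depend on $\mathbf s$. Assignment to $l\ne k$ therefore implies $|\hat{\mathbf a}'\hat{\boldsymbol\beta}_{kl}|\le2\epsilon$.

For a uniform unit vector $\mathbf a\in\mathcal A$, any fixed $\mathbf z$ and small $c$, we have $\mathbb P(|\mathbf a'\mathbf z|<c\|P_{\mathcal A}\mathbf z\|)<K^{-2}$. So some unit $\mathbf a\in\mathcal A$ satisfies $|\mathbf a'\hat{\boldsymbol\beta}_{ij}|\ge c\|P_{\mathcal A}\hat{\boldsymbol\beta}_{ij}\|$ for all $i\ne j$. By the maximality of $\hat{\mathbf a}$, some pair $i\ne j$ then has
$$\min_{\mathbf g}\|\Pi(\hat{\boldsymbol\beta}_{ij}+\hat{\mathbf T}\mathbf g)\|=\|P_{\mathcal A}\hat{\boldsymbol\beta}_{ij}\|\le C\epsilon .$$
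By (A5), the condition of Lemma 5(a) holds with $C\epsilon$ in place of $\epsilon$. Take the union over pairs of classes.

*The rule $\phi_d$.* Assignment to $l\ne k$ gives a point $\hat{\mathbf s}^*$ with
$$\|\hat F_k(\hat{\mathbf s})-\hat F_l(\hat{\mathbf s}^*)\|_\chi\le2\epsilon .\tag{A8}$$
By (2) for the estimates and (A5), the condition of Lemma 5(a) again holds with $C\epsilon$. If $\epsilon>\chi$, this suffices, because then $\epsilon^q\le\epsilon^{q+1}/\chi$.

If $\epsilon\le\chi$, then (A8) gives $\operatorname{av}\{\hat F_l(\hat{\mathbf s}^*)\}\le\operatorname{av}\{\hat F_k(\hat{\mathbf s})\}+2\le Ch^2$. Since $\|\hat{\mathbf M}^{-1}\|\le Ch^2$, it follows that $\|\hat{\mathbf s}^*\|\le Ch^2$. Write $\hat{\mathbf s}^*=\boldsymbol\Psi(\mathbf t^*-\bar{\mathbf t}_K)$. By (A4),
$$\|F_k(\mathbf t)-F_l(\mathbf t^*)\|_\chi\le\epsilon_1:=C\epsilon h^2 .$$
Now apply (2) with $\mathbf g=2\mathbf M(\mathbf t^*-\mathbf t)$. The condition of Lemma 5(b) holds with $(Ch^2,\epsilon_1,\epsilon_1/\chi)$ in place of $(h,\epsilon,\delta)$. Take the union over pairs of classes. □

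### A.4 Proofs of main results

#### Proof of Lemma 1

Combine (A2) with Lemma 2(i). □

#### Proof of Theorem 1

Let $m_0=\min(m,K-1)$. By Lemma 2(i), the $m_0$th singular value $\sigma$ of $\Pi\bar{\mathbf T}$ is bounded away from zero in probability. So is $\lambda_{\min}(\mathbf M)$. For a unit vector $\mathbf v$ that depends only on the training data, and test observations from one class,
$$\mathbf v'(\mathbf y-\mathbf y^*)=(P_{\mathcal U}\mathbf v)'(\mathbf t-\mathbf t^*)+o_P(1),\tag{A9}$$
because the remainder has second moment at most $2L/p$.

(i) By Lemma 4, $\Pi\hat{\mathbf T}\boldsymbol\Psi=\Pi\bar{\mathbf T}+o_P(1)$. Hence $\dim\mathcal A=K-m-1$ with probability tending to one, and $\bar{\mathbf T}'\mathbf a=o_P(1)$ uniformly over unit $\mathbf a\in\mathcal A$. By (A3), $\dim\mathcal J=\dim\mathcal A$ with probability tending to one, and $\|P_{\mathcal U}P_{\mathcal J}\|\xrightarrow{P}0$. Apply (A9) to an orthonormal basis of $\mathcal J$.

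(ii) Suppose that $d>K-m-1$, so that $d+m_0>K-1$. The coefficient vectors of the given subspace form a $d$-dimensional subspace of $\mathbf 1^\perp$. It meets the column space of $\Pi\bar{\mathbf T}$ in some unit vector $\mathbf a$, and $\|\bar{\mathbf T}'\mathbf a\|\ge\sigma$.

By (A3), $\mathbf v=\mathbf w_{\mathbf a}/\|\mathbf w_{\mathbf a}\|$ has $\|P_{\mathcal U}\mathbf v\|$ bounded away from zero in probability. The vector $\mathbf t$ is independent of $(\mathbf v,\mathbf t^*)$, and by Lemma 2(i) it gives uniformly small probability to thin slabs. Hence (A9) does not tend to zero in probability. □

#### Proof of Theorem 2

Fix $h\ge1$ and $\zeta\le1$. By Lemma 6 and Fubini's theorem, the error is at most
$$\mathbb P(\eta>\zeta)+\mathbb P\{\max(H,\kappa)>h\}+\mathbb P\{(\mathbf T,\bar{\mathbf T},\mathbf t)\in B\}$$
for a set $B$ of volume at most $Ch^C\zeta$. Here we use $q\ge1$ for $\phi_{LIN}$, and $q\ge0$ and $\chi=1$ for $\phi_{NULL}$. Let $p\to\infty$, then $\zeta\to0$, then $h\to\infty$, and apply Lemma 2(i). □

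#### Proof of Theorem 3

We pair the scores of class 1 with scores of class 2 that the classifier cannot reliably distinguish from them. Let $\lambda_*\in[1/L,L]$ be the common value of $\lambda_{m+1},\dots,\lambda_p$. In this proof, $\eta$ is computed from the training data only. A test observation of class $k$ can be written as
$$\mathbf y=\mathbf s+\mathbf b_k+(\lambda_*/p)^{1/2}\boldsymbol\varepsilon,\qquad\boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\mathbf I_p).$$
Here $\mathbf s\in\mathcal U$ is independent of $\boldsymbol\varepsilon$ and normal, with bounded mean and covariance $\operatorname{diag}\{(\lambda_i-\lambda_*)/p\}_{i\le m}$. Its density is bounded below on bounded sets, uniformly in $\theta$ and large $p$.

*Step 1: a random rigid motion.* Transform all observations by $X\mapsto\boldsymbol\Gamma X+Z$, where $\boldsymbol\Gamma$ is a Haar orthogonal matrix and $Z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_p)$. The supremum in the theorem is at least the resulting average error.

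Replacing $Z$ by $Z-\boldsymbol\Gamma\bar X$ changes the joint law by at most $\mathbb E\|\bar X\|/(2\sigma)$ in total variation. This vanishes as $\sigma\to\infty$. It therefore suffices to prove the bound, uniformly in a fixed $Z$, when each observation $X$ is presented as $Z+\boldsymbol\Gamma(X-\bar X)$.

Generate $\boldsymbol\Gamma=\boldsymbol\Gamma_1\boldsymbol\Gamma_2$, where $\boldsymbol\Gamma_1$ is Haar and independent of everything else. Given $\mathcal X$, let $\boldsymbol\Gamma_2$ be Haar on the subgroup that fixes $\mathcal S_X$ pointwise. The presented training data do not depend on $\boldsymbol\Gamma_2$.

Condition on $\mathcal X$, $\boldsymbol\Gamma_1$ and the classifier's randomization, and rotate its subspace by $\boldsymbol\Gamma_1'$. The decision is now a function of $P_{\mathcal V}\boldsymbol\Gamma_2(\mathbf y-\bar{\mathbf x})$, where $\mathcal V$ is fixed and satisfies Definition 1 for the original $\mathbf S_W$. Let $\mathbb P_{k,\mathbf s}$ be the law of this vector given the class $k$ and the score $\mathbf s$. It is the law of
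$$P_{\mathcal V}\big\{P_{\mathcal S_X}(\mathbf s+\mathbf b_k-\bar{\mathbf x})+R_k(\mathbf s)\,\Xi+(\lambda_*/p)^{1/2}\boldsymbol\varepsilon\big\}.\tag{A10}$$
Here $R_k(\mathbf s)=\|P_{\mathcal S_X^\perp}(\mathbf s+\mathbf b_k-\bar{\mathbf x})\|$, and $\Xi$ is uniform on the unit sphere of $\mathcal S_X^\perp$, independently of $\boldsymbol\varepsilon$.

*Step 2: a divergence bound.* Suppose that $\eta=O(p^{-1/2})$, that $\mathbf T,\bar{\mathbf T},\mathbf s,\mathbf s^*$ are $O(1)$, and that $\mathbf z=F_1(\mathbf s)-F_2(\mathbf s^*)$ satisfies
$$\|\Pi\mathbf z\|\le p^{-1/2},\qquad|\operatorname{av}(\mathbf z)|\le d^{-1/2}.\tag{A11}$$
We claim that
$$\operatorname{KL}(\mathbb P_{1,\mathbf s},\mathbb P_{2,\mathbf s^*})\le C(1+\omega^2).\tag{A12}$$

Put $\mathbf u=\mathbf s+\mathbf b_1-\mathbf s^*-\mathbf b_2$, $R=R_1(\mathbf s)$ and $R^*=R_2(\mathbf s^*)$. Use the same $\Xi$ for both laws in (A10). We have $P_{\mathcal S_X}=P_{\mathcal W_{MDP}}+(\mathbf I-\mathbf Q)$ and $\mathbb E\|P_{\mathcal V}\Xi\|^2\le d/N$. Convexity of the divergence thus gives
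$$\operatorname{KL}\le Cp\big\{\|P_{\mathcal V}(\mathbf I-\mathbf Q)\mathbf u\|^2+\|P_{\mathcal W_{MDP}}\mathbf u\|^2+(R-R^*)^2d/N\big\}.\tag{A13}$$

The first term in braces vanishes if $\nu=0$. Otherwise, (A1) gives $\mathbf S_W\succeq(p\tau^2/2)(\mathbf I-\mathbf Q)$. Definition 1 then yields $\|P_{\mathcal V}(\mathbf I-\mathbf Q)\|^2\le C\omega^2/p$, so this term is $O(\omega^2/p)$.

For the second term, put
$$\tilde z_j=\|\mathbf Q(\mathbf s+\mathbf b_1-\bar{\mathbf x}_j)\|^2-\|\mathbf Q(\mathbf s^*+\mathbf b_2-\bar{\mathbf x}_j)\|^2 .$$
By Lemma 3, $\tilde{\mathbf z}=\mathbf z+O(p^{-1/2})$. For a unit vector $\mathbf a\perp\mathbf 1$, we have $-2\mathbf u'\mathbf w_{\mathbf a}=\mathbf a'\tilde{\mathbf z}=O(p^{-1/2})$, and $\|\mathbf w_{\mathbf a}\|\ge c$ by (A3). Hence $\|P_{\mathcal W_{MDP}}\mathbf u\|=O(p^{-1/2})$.

For the third term, use $\mathbf Q=P_{\mathcal W_{MDP}}+P_{\mathcal S_X^\perp}$, the last bound and $d\le p$. They give
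$$R^2-R^{*2}=\tilde z_1+O(p^{-1/2})=O(d^{-1/2}).$$
Also, $R$ is the distance from $\mathbf s+\mathbf b_1$ to the affine hull of $\mathbf x_1,\dots,\mathbf x_n$. Let $k(i)$ be the class of observation $i$. For weights $\boldsymbol\alpha$ that sum to one, projection onto $\mathcal U^\perp$ gives
$$\Big\|\mathbf s+\mathbf b_1-\sum_i\alpha_i\mathbf x_i\Big\|^2\ge\Big\|\sum_i\alpha_i(\mathbf b_1-\mathbf b_{k(i)}-\mathbf e_i)\Big\|^2\ge(\tau^2-C\eta)\|\boldsymbol\alpha\|^2\ge\frac{\tau^2}{2n}.$$
Thus $R\ge c$ and $(R-R^*)^2=O(1/d)$. Substituting the three bounds into (A13) proves (A12).

*Step 3: from pairs of scores to errors.* For any laws $\mathbb P_1,\mathbb P_2$ and any event $A$, the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives
$$\mathbb P_1(A^c)+\mathbb P_2(A)\ge\tfrac12\exp\{-\operatorname{KL}(\mathbb P_1,\mathbb P_2)\}.$$
Suppose that $\mathbf s\mapsto\mathbf s^*$ is smooth and injective on a set $\mathcal R\subset\mathbb R^m$, has Jacobian at least $c$, and meets the conditions of Step 2 there. By a change of variables and the lower bound on the score densities, the conditional errors for classes 1 and 2 sum to at least
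$$c\int_{\mathcal R}\{\mathbb P_{1,\mathbf s}(\phi\ne1)+\mathbb P_{2,\mathbf s^*}(\phi=1)\}\,d\mathbf s\ \ge\ c\,e^{-C\omega^2}\operatorname{vol}(\mathcal R).\tag{A14}$$

By Lemma 2(ii), the event $\{\eta\le Cp^{-1/2},\ \|\mathbf T\|\le C\}$ has probability at least $1/2$ and is independent of $\bar{\mathbf T}$. We work on this event, where $c\mathbf I\preceq\mathbf M\preceq\mathbf I$.

Put $\boldsymbol\beta=\boldsymbol\beta_{12}$. Choose an orthonormal basis of $\mathbf 1^\perp$ whose first vector is $\Pi\boldsymbol\beta/\|\Pi\boldsymbol\beta\|$. Let $\mathbf A$ be the $(K-1)\times m$ matrix of $\Pi\bar{\mathbf T}$ in this basis. The pair $(\mathbf A,\bar{\mathbf T}'\mathbf 1)$ determines $\bar{\mathbf T}$, and its density is bounded below on bounded sets.

*Step 4: the case $K\ge m+1$.* Let $\mathbf A_1$ consist of the first $m$ rows of $\mathbf A$. When $\|\mathbf A_1-\mathbf I_m\|\le1/2$, put
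$$\mathbf g=-\|\Pi\boldsymbol\beta\|\,\mathbf A_1^{-1}(1,0,\dots,0)' .$$
By (A7), $c\le\|\mathbf g\|\le C$. Consider the event on which the following hold:

- $\|\mathbf A_1-\mathbf I_m\|\le1/2$ and $\|\bar{\mathbf T}'\mathbf 1\|\le1$;
- each of the other $q$ rows of $\mathbf A$ has norm at most one, and its inner product with $\mathbf g$ is at most $(Kp)^{-1/2}$ in absolute value.

Given $\mathbf A_1$, each of those $q$ rows ranges over a set of volume at least $cp^{-1/2}$. So the event has probability at least $cp^{-q/2}$. On it, $\|\Pi(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)\|\le p^{-1/2}$.

Let $\mathbf s_0$ be the multiple of $\mathbf g$ that satisfies $\mathbf s_0'\mathbf g=\operatorname{av}(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)-\mathbf g'\mathbf M^{-1}\mathbf g/4$. It is bounded. Take
$$\mathbf s^*=\mathbf s+\tfrac12\mathbf M^{-1}\mathbf g,\qquad\mathcal R=\{\mathbf s:\|\mathbf s-\mathbf s_0\|\le1,\ |\mathbf g'(\mathbf s-\mathbf s_0)|\le d^{-1/2}\}.$$
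By (2), condition (A11) holds on $\mathcal R$, and $\operatorname{vol}(\mathcal R)\ge cd^{-1/2}$. Averaging (A14) gives the lower bound $ce^{-C\omega^2}p^{-q/2}d^{-1/2}$.

*Step 5: the case $K\le m$.* With probability at least $c$, we have $\|\bar{\mathbf T}\|\le C$ and the first $K-1$ columns of $\mathbf A$ form a matrix within $1/2$ of $\mathbf I_{K-1}$. On this event, some bounded $\mathbf g$ solves $\Pi(\boldsymbol\beta+\bar{\mathbf T}\mathbf g)=\mathbf 0$. Since $K-1<m$, there is also a unit vector $\mathbf v_0$ with $\Pi\bar{\mathbf T}\mathbf M\mathbf v_0=\mathbf 0$.

For $\mathbf s_\perp\perp\mathbf v_0$ with $\|\mathbf s_\perp\|\le1$, and real $x,x^*$, put
$$\mathbf s=\mathbf s_\perp+x\mathbf v_0,\qquad\mathbf s^*=\mathbf s_\perp+\tfrac12\mathbf M^{-1}\mathbf g+x^*\mathbf v_0 .$$
By (2), $\Pi\mathbf z=\mathbf 0$. By (1), $\operatorname{av}(\mathbf z)=f_1(x)-f_2(x^*)$, where $f_1,f_2$ are quadratic polynomials with the same leading coefficient $\mathbf v_0'\mathbf M\mathbf v_0\in[c,1]$. Their other coefficients are bounded and smooth in $\mathbf s_\perp$.

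Let $x\in[C_1,C_1+1]$ for a sufficiently large constant $C_1$. Then $f_1(x)=f_2(x^*)$ has a unique solution $x^*\in[x/2,2x]$, and $\partial x^*/\partial x=f_1'(x)/f_2'(x^*)\ge1/4$. The resulting map $\mathbf s\mapsto\mathbf s^*$ is triangular and injective, with Jacobian at least $1/4$. It is defined on a bounded set of volume at least $c$, on which $\mathbf z=\mathbf 0$. Averaging (A14) gives the lower bound $ce^{-C\omega^2}$. □

#### Proof of Theorem 4

The hypotheses imply $\nu\ge m+1$ and $q+1<(\nu-m+1)/2$. Condition on $(\mathbf T,\eta_*)$. On the shell $i-1\le\max(\|\bar{\mathbf T}\|,\|\mathbf t\|)<i$, the density of $(\bar{\mathbf T},\mathbf t)$ is at most $Ce^{-ci^2}$. Apply Lemma 6 on this shell with $\zeta=\eta_*$ and $h=i+\|\mathbf T\|$, and sum over $i\ge1$. This gives
$$\mathbb P\{\phi_d\ne\pi(Y)\mid\mathbf T,\eta_*\}\le C(1+\|\mathbf T\|)^C(\eta_*\kappa)^{q+1}/\chi .$$
By independence and the moment bounds for $\eta_*$ and $\kappa$, the expectation is at most
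$$Cp^{-(q+1)/2}(N/d_0)^{1/2}\le Cp^{-q/2}d^{-1/2},$$
since $d_0\ge d/K$. For $\phi_{LIN}$, the same argument with $(\eta\kappa)^q$ gives $Cp^{-q/2}$. □

#### Proof of Corollary 1

Theorem 3 applies to the model with $m$ eigenvalues equal to $p$, the rest equal to one, and means forming a regular simplex of side $\sqrt p$ in $\mathcal U^\perp$. This gives the lower bound.

The upper bound is trivial if $K\le m$, or if $K=m+1$ and $d<K$. In the remaining cases, use $\phi_{LIN}$ for $d<K$, $\phi_d$ for $K\le d\le p-n+K$, and $\phi_{NULL}$ for larger $d$. □

#### Proof of Proposition 1

(i) The rule of Kim et al. (2024) uses $Y$ only through $p^{-1/2}\mathbf H_{\hat\alpha}'(Y-\bar X)$, where $\mathbf H_{\hat\alpha}$ has $K-1$ columns in $\mathcal S_X$ and norm $O_P(1)$. It minimizes the norms of $K$ shifts of this vector. By their Lemma 3 and the proof of their Theorem 4, the norm for the true class tends to zero in probability, while the others have positive limits. The rule thus stays perfect under an $o_P(1)$ perturbation of this vector.

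Let $\mathbf h_1,\dots,\mathbf h_{K-1}$ be an orthonormal basis of the column space of $\mathbf H_{\hat\alpha}$. Let $\mathbf v_1,\dots,\mathbf v_{K-1}$ be a uniform orthonormal frame in $\mathcal S_X^\perp$. Put $\epsilon=\min(1,\omega\hat\lambda_1^{-1/2})$ and $\mathbf w_i=\epsilon\mathbf h_i+(1-\epsilon^2)^{1/2}\mathbf v_i$. The span of the $\mathbf w_i$ satisfies Definition 1. Since $\hat\lambda_1=O_P(p)$, we have $\epsilon\sqrt p\to\infty$ in probability. As $\mathbf v_i'(Y-\bar X)=O_P(1)$,
$$(\epsilon\sqrt p)^{-1}\mathbf w_i'(Y-\bar X)=p^{-1/2}\mathbf h_i'(Y-\bar X)+o_P(1).$$
Using the left side in their rule proves (i).

(ii) Define $\hat{\mathbf t}(Y)$ by (3) with $Y$ in place of $\bar X_j$. The calculation (A6) applies unchanged. Hence, if $\eta\kappa\le c_0$ and $\pi(Y)=k$,
$$p^{-1}\|Y-\bar X_j\|^2-\|\hat{\mathbf t}(Y)-\hat{\mathbf t}_j\|^2-\hat\tau^2(1+n_j^{-1})=\Delta_{kj}+O(\eta\kappa H^2).$$
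The rule that minimizes the left side over $j$ errs only if $\eta\kappa H^2\ge c$. For $\gamma>0$, apply Markov's inequality with exponent $2\gamma$ and Lemma 2(ii). □

## References

Ahn, J., Lee, M. H., & Yoon, Y. J. (2012). Clustering high dimension, low sample size data using the maximal data piling distance. *Statistica Sinica, 22*, 443–464.

Ahn, J., & Marron, J. S. (2010). The maximal data piling direction for discrimination. *Biometrika, 97*, 254–259.

Bing, X., & Wegkamp, M. (2022). Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. arXiv:2210.14347.

Cevikalp, H., Neamtu, M., Wilkes, M., & Barkana, A. (2005). Discriminative common vectors for face recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 27*, 4–13.

Chang, W., Ahn, J., & Jung, S. (2021). Double data piling leads to perfect classification. *Electronic Journal of Statistics, 15*, 6382–6428.

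Chen, L.-F., Liao, H.-Y. M., Ko, M.-T., Lin, J.-C., & Yu, G.-J. (2000). A new LDA-based face recognition system which can solve the small sample size problem. *Pattern Recognition, 33*, 1713–1726.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statistica Sinica, 32*, 939–959.

Jung, S., & Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *The Annals of Statistics, 37*, 4104–4130.

Kim, T., Ahn, J., & Jung, S. (2022). Double data piling for heterogeneous covariance models. arXiv:2211.15562.

Kim, T., Chang, W., Ahn, J., & Jung, S. (2024). Double data piling: a high-dimensional solution for asymptotically perfect multi-category classification. *Journal of the Korean Statistical Society, 53*, 704–737.

Nakayama, Y. (2026). Asymptotic properties of support vector machines in high-dimension, low-sample-size settings under a spiked model. arXiv:2609.39173.

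Reboredo, H., Renna, F., Calderbank, R., & Rodrigues, M. R. D. (2016). Bounds on the number of measurements for reliable compressive classification. arXiv:1607.02801.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, K., Muthukumar, V., & Thrampoulidis, C. (2021). Benign overfitting in multiclass classification: All roads lead to interpolation. arXiv:2106.10865.

Wu, D. X., & Sahai, A. (2023). Precise asymptotic generalization for multiclass classification with overparameterized linear models. arXiv:2306.13255.

Yata, K., & Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *Journal of Multivariate Analysis, 105*, 193–215.

Ye, J., & Xiong, T. (2006). Computational and theoretical analysis of null space and orthogonal linear discriminant analysis. *Journal of Machine Learning Research, 7*, 1183–1204.
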